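\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ppte}[theo]{Property}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Cram\'er--Lundberg approximation for Bernoulli shifts]{Cram\'er--Lundberg approximation for weakly dependent Bernoulli shifts with unbounded innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
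We study ruin when the yearly losses form a causal Bernoulli shift. Suppose that resampling the innovations older than $n$ years moves the loss by more than $d_n$ only with superexponentially small probability. We work in the open interval where the exponential moments of the partial sums grow at most geometrically. There, the limiting cumulant function exists if $\sum d_n/n<\infty$. If $\sum d_n<\infty$, the mean is negative and the adjustment coefficient lies in this interval, two-sided Lundberg bounds hold, and so does the Cram\'er--Lundberg approximation in the non-arithmetic case. Both summability conditions are optimal. If the probability is only exponentially small, the results hold on a smaller interval, which covers small safety loadings, and may fail beyond it.
\end{abstract}
\maketitle

For independent losses, the adjustment coefficient $w$ describes the ruin probability $\P(R_u)$ at three levels of precision: the relation $\log\P(R_u)\sim-wu$, Lundberg's inequality, and the Cram\'er--Lundberg approximation $\P(R_u)\sim Ce^{-wu}$. For general dependent losses, Glynn and Whitt \cite{GW} and M\"uller and Pflug \cite{MP} reach the first level by assuming that a limiting cumulant function $c(t)$ exists. Cossette, Marceau and Maume-Deschamps \cite{CMM} verify this assumption for Bernoulli shifts with summable uniform continuity coefficients, a condition which for autoregressions requires bounded innovations. They expect the result to hold for some unbounded shifts and leave this unproved. The two finer levels have been studied in structured models: see \cite{G} for linear processes, \cite{A,F} for Markov additive processes and \cite{PPT} for linear Hawkes arrivals.

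Our aim is to answer the question of \cite{CMM} under an optimal summability condition, and then to reach the two finer levels for nonlinear Bernoulli shifts. We assume a coupling condition and a bound on exponential moments. The closest earlier tools are the renewal theorems of Kesten \cite{Ke} and Lalley \cite{L1,L2}, which in a ruin problem must be applied to a tilted process, and the theorems that construct this process. The latter rely on uniform regularity \cite{R}, on a spectral gap \cite{HH}, or on irreducibility and a drift condition \cite{KM}. None of these is assumed here. Under coupling conditions, Jirak \cite{J} recently obtained Cram\'er-type expansions for deviations of size $o(n)$, whereas ruin is decided by deviations of size $n$.

Here is the plan.
\begin{itemize}
\item Section \ref{setting} introduces the dependence condition, the admissible exponents and the non-arithmetic condition.
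\item Section \ref{lim} states the main results (Theorems \ref{exist}, \ref{laplace} and \ref{ruin}) and applies them to three classes of time series.
\item Section \ref{secexist} constructs a recurrent set of good pasts and proves that $c(t)$ exists.
\item Section \ref{secexact} proves the exact asymptotics by a renewal argument.
\item Section \ref{counter} gives counterexamples which show that the hypotheses are sharp.
\end{itemize}

\section{Setting}\label{setting}
Let $(\xi_n)_{n\in\Z}$ be i.i.d. innovations in a measurable space, and call $\omega_n=(\xi_n,\xi_{n-1},\ldots)$ the past at time $n$. The loss of year $n$ (claims minus premium) is $X_n=H(\omega_n)$, where $H$ is measurable and $\E|X_0|<\infty$. We put $\mu=\E X_0$, $Y_0=0$ and
$$Y_n=X_1+\cdots+X_n,\qquad R_u=\{Y_n>u\text{ for some }n\ge0\},\quad u\in\R.$$

\subsection{Dependence condition}
Let $(\xi_n^*)$ be an independent copy of $(\xi_n)$. As in \cite{WS}, set $X_n^*=H(\xi_n,\ldots,\xi_1,\xi_0^*,\xi_{-1}^*,\ldots)$.

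\begin{defi}
Let $d=(d_n)_{n\ge1}$ be nonnegative and nonincreasing, and let $0<\kappa\le\infty$. The process is \emph{$(d,\kappa)$-continuous} if
$$\limsup_{n\to\infty}\frac1n\log\P(|X_n-X_n^*|>d_n)\le-\kappa .$$
\end{defi}

We shall consider two conditions:
$$\text{(C1)}\quad\sum_n\frac{d_n}n<\infty,\qquad\qquad\text{(C2)}\quad\sum_nd_n<\infty .$$
Both occur in \cite{CMM}, where $|X_n-X_n^*|\le d_n$ holds almost surely. Here $H$ may be unbounded and discontinuous.

\subsection{Adjustment coefficient}
Whenever the limit exists, let
$$c(t)=\lim_{n\to\infty}\frac1n\log\E e^{tY_n}.$$
The adjustment coefficient $w^d$ is the positive zero of $c$. Let $\bar c(t)$ be the corresponding upper limit if $\E e^{tY_n}<\infty$ for all $n$, and $\bar c(t)=\infty$ otherwise. Jensen's inequality gives $\bar c(t)\ge t\mu$. Put $u_0=\sup\{t\ge0:\bar c(t)<\infty\}$.

\begin{defi}\label{adm}
A number $t>0$ is \emph{admissible} if there is $s>t$ with $\bar c(s)<\infty$ and
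$$200\,\frac{ts}{(s-t)^2}\,\bigl(\bar c(s)-s\mu\bigr)<\kappa .$$
\end{defi}

\begin{ppte}\label{tstar}
If $u_0>0$, the admissible numbers form a nonempty interval $]0,t_*[$, which does not change when a constant is added to the losses. If $\kappa=\infty$, then $t_*=u_0$. If $|X_0|\le1$, then $t_*\ge\kappa/400$.
\end{ppte}
\begin{proof}
The factor $ts/(s-t)^2$ is continuous and increasing in $t\in[0,s[$ and vanishes at $0$. The quantity $\bar c(s)-s\mu$ depends only on the centered losses. For the last claim, bound it by $2s$ and let $s\to\infty$.
\end{proof}

\subsection{Non-arithmetic condition}
Delete $\xi_1$ from the sequence of innovations. The losses become $\check X_j=H(\xi_{j+1},\ldots,\xi_2,\xi_0,\xi_{-1},\ldots)$, $j\ge1$. Under (C2) the series
$$D=X_1+\sum_{j\ge1}(X_{j+1}-\check X_j)$$
converges almost surely (see Section \ref{seccoupling}). It is the total effect of inserting one extra year. For i.i.d. losses $D=X_1$, and for $X_n=\sum_j\alpha_j\xi_{n-j}-p$ with $\sum j|\alpha_j|<\infty$ one finds $D=(\sum_j\alpha_j)\xi_1-p$.

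\begin{defi}
The process is \emph{non-arithmetic} if $\P(D\in\lambda\Z)<1$ for every $\lambda>0$.
\end{defi}

\section{Limit results and examples}\label{lim}
\subsection{Main results}
In this subsection the process is $(d,\kappa)$-continuous and $u_0>0$. Recall that $t_*=u_0$ when $\kappa=\infty$.

\begin{theo}\label{exist}
Under {\rm(C1)}, $c(t)$ exists and is finite for every $t\in[0,t_*[$.
\end{theo}

\begin{theo}\label{laplace}
Under {\rm(C2)}, $c$ is continuously differentiable on $[0,t_*[$ and $c'(0)=\mu$. For every $t\in\,]0,t_*[$ there is $K(t)\in\,]0,\infty[$ such that
$$\lim_{n\to\infty}e^{-nc(t)}\,\E e^{tY_n}=K(t).$$
\end{theo}

\begin{theo}\label{ruin}
Assume {\rm(C2)}, $\mu<0$, and $c(w^d)=0$ for some $w^d\in\,]0,t_*[$. Then there is $C<\infty$ such that
\begin{equation}\label{lund}
C^{-1}e^{-w^du}\le\P(R_u)\le Ce^{-w^du}\qquad\text{for all }u\ge0 .
\end{equation}
If the process is also non-arithmetic, there is $C_*\in\,]0,\infty[$ such that
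\begin{equation}\label{CL}
\lim_{u\to\infty}e^{w^du}\,\P(R_u)=C_* .
\end{equation}
\end{theo}

For small safety loadings, the hypothesis on $w^d$ holds automatically.

\begin{coro}\label{loading}
Assume {\rm(C2)} and that $D$ is not almost surely constant. There is $p_0>0$ such that, for $0<p<p_0$, the losses $X_n-\mu-p$ have an adjustment coefficient in $]0,t_*[$ and satisfy \eqref{lund}. They satisfy \eqref{CL} for all such $p$ outside a countable set.
\end{coro}

These four statements are proved in Sections \ref{secexist} and \ref{secexact}. They also give the first-order error of the block coefficients $w_r$, on which the estimator of \cite{CMM} is based.

\begin{coro}
Assume {\rm(C2)}, $\mu<0$ and $c(w^d)=0$ with $w^d\in\,]0,t_*[$. For large $r$, the positive solution $w_r$ of $\E e^{tY_r}=1$ exists, and $r(w_r-w^d)\to-\log K(w^d)/c'(w^d)$.
\end{coro}
\begin{proof}
Let $f_r(t)=\log\E e^{tY_r}$. The convex functions $f_r/r$ converge to $c$, and $c'(w^d)>0$ because $c'(0)<0$. Hence $w_r$ exists, $w_r\to w^d$, and $f_r'(t_r)/r\to c'(w^d)$ whenever $t_r\to w^d$. Since $f_r(w^d)\to\log K(w^d)$, the mean value theorem gives the claim.
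\end{proof}

\subsection{Nonlinear autoregressions}
\begin{prop}\label{AR}
Let $Z_n=f(Z_{n-1},\xi_n)$ be stationary in $\R^k$, where the maps $f(\cdot,x)$ are $\theta$-Lipschitz for a given norm, $0<\theta<1$, and $\|f(0,\xi_0)\|$ has a finite exponential moment. Let $X_n=\phi(Z_n)$ with $\phi$ H\"older continuous. Then $u_0>0$, and the process is $(d,\infty)$-continuous for some $d$ satisfying {\rm(C2)}.
\end{prop}
\begin{proof}
Put $\zeta_i=\|f(0,\xi_i)\|$. Then $\|Z_n\|\le\sum_{j\ge0}\theta^j\zeta_{n-j}$, so $Z_0$ has all moments. Also $\|Z_n-Z_n^*\|\le\theta^n\|Z_0-Z_0^*\|$. Take $d_n=\theta^{\alpha n/2}$, where $\alpha\le1$ is the H\"older exponent. Markov's inequality gives $\P(|X_n-X_n^*|>d_n)\le C_q\theta^{qn/2}$ for every $q$.

Moreover $|Y_n|\le Cn+\sum_i\lambda_i\zeta_i$ with $0\le\lambda_i\le C$ and $\sum_i\lambda_i\le Cn$. Since $\E e^{s\lambda_i\zeta_i}\le(\E e^{sC\zeta_0})^{\lambda_i/C}$, we get $\bar c(s)<\infty$ for small $s$.
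\end{proof}

\subsection{Lipschitz shifts with infinite memory}
\begin{prop}
Let the innovations be real, with $\E e^{\lambda|\xi_0|}<\infty$ for some $\lambda>0$. Assume $|H(x)-H(y)|\le\sum_{j\ge0}\alpha_j|x_j-y_j|$, where $(\alpha_j)$ is positive, nonincreasing and $\sum j\alpha_j<\infty$. Then the conclusion of Proposition \ref{AR} holds.
\end{prop}
\begin{proof}
The proof that $u_0>0$ is the same. Choose $k_j\uparrow\infty$ with $\sum jk_j\alpha_j<\infty$ and put $d_n=\sum_{j\ge n/2}k_j\alpha_j$. This sequence is summable, and $d_n\ge k_{\lceil n/2\rceil}\max(\sum_{j\ge n}\alpha_j,n\alpha_n/2)$. By Jensen's inequality,
$$\log\E e^{\lambda|X_n-X_n^*|/\alpha_n}\le C\sum_{j\ge n}\alpha_j/\alpha_n .$$
For large $n$ it follows that $\P(|X_n-X_n^*|>d_n)\le e^{-\lambda d_n/(2\alpha_n)}\le e^{-\lambda nk_{\lceil n/2\rceil}/4}$.
\end{proof}

\subsection{Geometric moment contraction}
Suppose that $\E|X_n-X_n^*|^\alpha\le C\theta^n$ for some $\alpha>0$ and $0<\theta<1$. This is the condition of Wu and Shao \cite{WS}, designed for recursions that contract only on average. By Markov's inequality, the process is $(d,\kappa)$-continuous with $d_n=\theta^{n/(2\alpha)}$ and $\kappa=\frac12\log(1/\theta)$. So Corollary \ref{loading} applies to every such process for which $D$ is not constant and $u_0>0$. The last condition holds, for instance, for bounded losses.

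\section{Existence of the limit}\label{secexist}
We assume (C1). The idea is to compare different pasts by giving them the same future, and to do so only on a sublevel set of a Lyapunov function. This is in the spirit of asymptotic coupling \cite{HMS} and of inducing arguments for large deviations \cite{RY}. The main task is to build the Lyapunov function from our hypotheses.

Fix an admissible $t_1$, take $s$ from Definition \ref{adm}, and put $\theta=t_1/s$. Choose $\beta>\bar c(s)-s\mu$ with $200\,\theta\beta/(1-\theta)^2<\kappa$, and set
$$b=\theta\beta,\qquad\gamma=\frac{1-\theta}4,\qquad a=\frac{4b}\gamma,\qquad\kappa_1=\frac{11a}{1-\theta}=\frac{176\,\theta\beta}{(1-\theta)^2}<\kappa .$$
Note that
\begin{equation}\label{param}
\gamma(\kappa_1-2a)\ge9a/4\ge36b .
\end{equation}
Constants $C$ may change from line to line. They do not depend on $n$, on $t\in[0,t_1]$, or on the initial past. The letters $L,L'$ always denote powers of two, so that (C1) reads $\sum_Ld_L<\infty$.

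\subsection{Finite memory approximations}
By Fubini's theorem there is a fixed sequence $v_L$ such that $X_n^L=H(\xi_n,\ldots,\xi_{n-L+1},v_L)$ satisfies
$$\P(|X_n-X_n^L|>d_L)\le\P(|X_L-X_L^*|>d_L).$$
Hence $X_n^L\to X_n$ almost surely. Keeping the $X_n^L$ fixed, we modify $H$ on a null set so that $X_n=\lim_LX_n^L$ wherever a finite limit exists. Define
$$B_L=\{|X_j^{2L}-X_j^L|>2d_L\text{ for some }1\le j<2L\},\qquad N_L=\bigcup_{L'\ge L}B_{L'} .$$
Since $\kappa_1<\kappa$, we have $\sum_Le^{\kappa_1L}\P(N_L)<\infty$.

Let $\ell_j$ be the largest power of two not exceeding $j$, and put
$$Y_n^L=\sum_{j=1}^nX_j^{L\vee\ell_j},\qquad S_L=\sum_{j=1}^{L-1}|X_j^L| .$$
At every point outside $N_L$, telescoping gives
\begin{equation}\label{approx}
\sum_{j=1}^n|X_j-X_j^{L\vee\ell_j}|\le\Delta_L(n):=2\sum_{L'\ge L}\min(n,2L')\,d_{L'} .
\end{equation}
By (C1), $\Delta_L(n)\le\Delta_1(n)=o(n)$. The variable $Y_n^L$ is measurable for $\mathcal G_L=\sigma(\xi_i,\,i>-L)$, and its terms with $j\ge L$ do not involve $\omega_0$.

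Consider now two trajectories with initial pasts $\omega,\omega'$ and the same future $\xi_1,\xi_2,\ldots$, and let primes refer to the second one. Outside $N_L\cup N_L'$,
\begin{equation}\label{compare}
|Y_n-Y_n'|\le2\Delta_L(n)+S_L+S_L'\qquad\text{for all }n.
\end{equation}
Write $\omega\sim_L\omega'$ if the $L$ most recent innovations of the two pasts agree. In that case the term $S_L+S_L'$ can be dropped from \eqref{compare}.

\subsection{Good pasts}
Under $\P_\pi$, the past $\omega_0$ has law $\pi$, and the future is independent of it and has its usual law. We write $\P_\omega$ when $\pi$ is a Dirac mass. Under each of these laws $(\omega_n)$ is a Markov chain.

Let $\widetilde N_L=\{\P(N_L\mid\mathcal G_L)>1/2\}\in\mathcal G_L$. Then $\P(\widetilde N_L)\le2\P(N_L)$, and by \eqref{approx}
$$\E[e^{sY_n^L};\widetilde N_L^c]\le2\,\E[e^{sY_n^L};N_L^c]\le2e^{s\Delta_1(n)}\E e^{sY_n}.$$
Choose a nondecreasing function $\varphi_L\ge0$ tending to infinity with $\E\varphi_L(S_L)\le1$, and put
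$$\Phi_L=e^{\kappa_1L}\Id_{B_L\cup\widetilde N_L}+\frac{\varphi_L(S_L)}L+\frac{\Id_{\widetilde N_L^c}}L\sum_{n\ge1}e^{s(Y_n^L+\Delta_1(n)-n\mu)-\beta n}.$$
This variable is $\mathcal G_{2L}$-measurable. By the choice of $\beta$, the sum $m=\sum_L\E\Phi_L$ is finite. Let $\Phi_{L,i}$ be $\Phi_L$ with each $\xi_j$ replaced by $\xi_{j+i}$, and define
$$G(\omega)=\sum_L\sum_{i=0}^{2L-1}e^{-a(2L-i)}\,\E_\omega\Phi_{L,i}\in[0,\infty].$$
The variable $\Phi_{L,2L}$ does not involve $\omega_0$. Therefore, with $m'=m/(e^a-1)$,
\begin{equation}\label{drift}
\E_\omega G(\omega_1)\le e^{-a}(G(\omega)+m),\qquad\E_\omega G(\omega_n)\le e^{-an}G(\omega)+m'.
\end{equation}
Also $\E G(\omega_0)\le m'$. Fix $g\ge8m'$ such that $e^{-a}(g+m)\le e^{-a/2}g$, and let
$$\Gamma=\{G\le g\},\qquad\sigma_j=\min\{n\ge j:\omega_n\in\Gamma\}.$$

We call a law $\pi$ \emph{good} if $\int G\,d\pi\le g$. Dirac masses on $\Gamma$ are good. So is the stationary law, for which $\P(\omega_0\in\Gamma)\ge7/8$. If $\pi$ is good, so is the law of $\omega_n$ under $\P_\pi$.

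\begin{lem}\label{good}
The following statements hold uniformly over good laws $\pi$.
\begin{enumerate}
\item $\P_\pi(N_L\cup\widetilde N_L)\le Ce^{-(\kappa_1-2a)L}$, and $S_L$ is tight for each $L$.
\item $Y_n$ is tight for each $n$, and $Y_n/n\to\mu$ in $\P_\pi$-probability.
\item $\P_\pi(\omega_n\in\Gamma)\ge1-e^{-a/2}$ for $n\ge1$, and $\P_\pi(\sigma_j\ge j+i)\le Ce^{-ai/2}$.
\item $\E_\pi[e^{t(Y_n-n\mu)};A]\le Ce^{bn}\P_\pi(A)^{2\gamma}$ for every event $A$ and $t\in[0,t_1]$.
\end{enumerate}
\end{lem}
\begin{proof}
The terms $i=0$ in $G$ give $\E_\pi\Phi_L\le ge^{2aL}$, and (1) follows from Markov's inequality.

Outside $N_L$, the variable $Y_n$ is within $S_L+\Delta_1(n)$ of $\sum_{L\le j\le n}X_j^{\ell_j}$, whose law does not depend on $\pi$. So (2) follows from (1) and the ergodic theorem under $\P$.

For $n\ge1$ we have $\E_\pi G(\omega_n)\le e^{-a/2}g$, which gives the first part of (3). Off $\Gamma$ we have $\E_\omega G(\omega_1)\le e^{-a/2}G(\omega)$. Hence, for $i\ge1$,
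$$g\,\P_\pi(\sigma_j\ge j+i)\le\E_\pi[G(\omega_{j+i-1});\sigma_j\ge j+i-1]\le ge^{-a(i-1)/2}.$$

For (4), let $\Lambda$ be the least $L$ such that neither $N_L$ nor $\widetilde N_L$ occurs. By (1), $\Lambda$ is finite almost surely and $\P_\pi(\Lambda=L)\le Ce^{-(\kappa_1-2a)L/2}$. By \eqref{approx} and the definition of $\Phi_L$,
$$\E_\pi[e^{s(Y_n-n\mu)};\Lambda=L]\le gLe^{2aL+\beta n}.$$
Put $s'=(s+t_1)/2$, so that $1-s'/s=2\gamma$. H\"older's inequality yields
$$\E_\pi e^{s'(Y_n-n\mu)}\le Ce^{\beta ns'/s}\sum_LLe^{2aL-\gamma(\kappa_1-2a)L},$$
and the series converges by \eqref{param}. Since $1-t/s'\ge2\gamma$ and $\beta t/s\le b$, a second use of H\"older's inequality gives (4).
\end{proof}

Combining (3) and (4), and using $\gamma a=4b$, we obtain
\begin{align}
\E_\pi[e^{t(Y_i-i\mu)};A,\ \sigma_j\ge i]&\le Ce^{bj-b(i-j)}\,\P_\pi(A)^\gamma\qquad(i\ge j),\label{key}\\
\E_\pi[e^{t(Y_i-i\mu)};\sigma_1\ge i]&\le Ce^{-3bi}.\label{exc}
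\end{align}
The second bound also holds with $\sigma_0$ in place of $\sigma_1$, since $\sigma_0\le\sigma_1$.

\subsection{Growth rate}
Fix $t\in[0,t_1]$ and put
$$\underline Z_n=\inf_{\omega\in\Gamma}\E_\omega[e^{tY_n};\omega_n\in\Gamma].$$
By the Markov property, $\underline Z_{n+k}\ge\underline Z_n\underline Z_k$. By Lemma \ref{good}, for every $\eps>0$,
\begin{equation}\label{Zbounds}
C_\eps^{-1}e^{n(t\mu-\eps)}\le\underline Z_n\le Ce^{n(t\mu+b)}.
\end{equation}
Fekete's lemma shows that $\rho=\lim\underline Z_n^{1/n}$ exists and that $\underline Z_n\le\rho^n$. By \eqref{Zbounds}, $e^{t\mu}\le\rho\le e^{t\mu+b}$. We normalize:
$$W_n=\rho^{-n}e^{tY_n},\quad z_n(\omega)=\E_\omega W_n,\quad\bar z_n=\sup_\Gamma z_n,\quad\underline z_n=\rho^{-n}\underline Z_n\le1 .$$
Let $M_n=\max_{0\le i\le n}\bar z_i$, which is finite and at least $1$. As $W_n\le e^{t(Y_n-n\mu)}$, Lemma \ref{good}(4), \eqref{key} and \eqref{exc} apply to $W_n$.

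For a set $A$ of futures, let
$$\capa(A)=\inf\sum_ke^{bj_k}\P(A_k)^\gamma,$$
the infimum being over countable covers of $A$ by sets $A_k\in\sigma(\xi_1,\ldots,\xi_{j_k})$. Once a past in $\Gamma$ is fixed, $B_L$ is a set of futures determined by $\xi_1,\ldots,\xi_{2L}$. So Lemma \ref{good}(1) and \eqref{param} give
\begin{equation}\label{capN}
\capa(N_L)\le Ce^{-bL}.
\end{equation}

\begin{lem}\label{harnack}
For good $\pi$ and measurable sets $A$ of futures,
\begin{equation}\label{capW}
\E_\pi[W_n;A]\le CM_n\capa(A).
\end{equation}
Moreover, for every $\eps>0$,
\begin{equation}\label{harn}
\bar z_n\le\eps M_n+C_\eps e^{2t_1\Delta_1(n)}\underline z_n .
\end{equation}
\end{lem}
\begin{proof}
Let $A\in\sigma(\xi_1,\ldots,\xi_j)$. If $j<n$, decompose according to the value $i$ of $\sigma_j\wedge n$. The Markov property and \eqref{key} give
$$\E_\pi[W_n;A]\le M_n\sum_{i=j}^n\E_\pi[W_i;A,\ \sigma_j\ge i]\le CM_ne^{bj}\P(A)^\gamma .$$
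If $j\ge n$, the same bound follows from Lemma \ref{good}(4). This proves \eqref{capW}.

By \eqref{exc} and \eqref{Zbounds}, $\E_\omega[e^{tY_k};\sigma_1>k]\le Ce^{-2bk}\underline Z_k$ for $\omega\in\Gamma$. Decomposing at the last visit to $\Gamma$ up to time $n$, we get
$$\E_\omega e^{tY_n}\le C\sum_{i=0}^n\E_\omega[e^{tY_i};\omega_i\in\Gamma]\,\underline Z_{n-i}\,e^{-2b(n-i)}\le C\,\E_\omega[e^{tY_n};\omega_n\in\Gamma].$$
Hence $\inf_\Gamma z_n\le C\underline z_n$.

Now let $\omega,\omega'\in\Gamma$ and $A=N_L\cup N_L'\cup\{S_L>x\}\cup\{S_L'>x\}$. Choosing first $L$ and then $x$, we can make $\capa(A)$ as small as we like, uniformly in $\omega,\omega'$. By \eqref{compare} and \eqref{capW},
$$z_n(\omega)\le CM_n\capa(A)+e^{2t_1(\Delta_1(n)+x)}z_n(\omega').$$
Taking the infimum over $\omega'$ and the supremum over $\omega$ gives \eqref{harn}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
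Apply \eqref{harn} with $\eps=1/2$ to every index $i\le n$. Since $\underline z_i\le1$ and $\Delta_1$ is nondecreasing, we obtain
\begin{equation}\label{Mn}
M_n\le Ce^{2t_1\Delta_1(n)}=e^{o(n)}.
\end{equation}
By \eqref{capW}, $\frac78\underline z_n\le\E W_n\le CM_n$. As $\underline z_n^{1/n}\to1$, the limit $c(t)$ exists and equals $\log\rho$. Finally, $t_1<t_*$ was arbitrary.
\end{proof}

\section{Exact asymptotics}\label{secexact}
We now assume (C2) and keep the notation of Section \ref{secexist}. The numbers $\Delta_L=\sup_n\Delta_L(n)$ are finite and tend to $0$ as $L\to\infty$. In particular $M_n\le C$ by \eqref{Mn}.

\subsection{Bounds on the Laplace transform}
\begin{lem}\label{twosided}
Uniformly in $n$ and $t\in[0,t_1]$, we have $C^{-1}\le\underline z_n\le\bar z_n\le C$ and $C^{-1}\le\E W_n\le C$.
\end{lem}
\begin{proof}
It remains to bound $\underline z_n$ from below. Put $\chi_n=\sum_{i=0}^n\bar z_ie^{-b(n-i)}$. For $N>n$, decompose at the last visit to $\Gamma$ up to time $n$ and at the time $k=\sigma_{n+1}\wedge N$. By \eqref{exc},
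$$\bar z_N\le C_1\chi_n\sum_{k=n+1}^Ne^{-b(k-n)}\bar z_{N-k}.$$
Suppose that $C_1\chi_n<e^b-1$. Then $C_1\chi_n\sum_{k>n}e^{-b(k-n)}r^k\le1$ for some $r>1$, and induction on $N$ gives $\bar z_N=O(r^{-N})$. This contradicts $\underline z_N^{1/N}\to1$.

So $\chi_n\ge C^{-1}$ for all $n$. Since $\bar z_i\le C$, there is a constant $k_0$ such that $\bar z_i\ge C^{-1}$ for some $i$ with $n-k_0\le i\le n$. By \eqref{harn} with a small $\eps$, also $\underline z_i\ge C^{-1}$. Finally $\underline z_n\ge\underline z_i\,\underline z_1^{\,n-i}$, and $\underline z_1\ge C^{-1}$ by \eqref{Zbounds}.
\end{proof}

The next lemma is analogous to the differentiability theorem for quasi-Bernoulli measures \cite{He}.

\begin{lem}\label{diff}
The function $c$ is continuously differentiable on $[0,t_1[$, and $c'(0)=\mu$.
\end{lem}
\begin{proof}
The function $c$ is convex and $c(t)\ge t\mu$. For $x>0$ and large $n$, Lemma \ref{twosided} gives $nc(x/n)\le C+\log\E e^{xY_n/n}$. The variables $e^{xY_n/n}$ converge to $e^{x\mu}$, and they are eventually bounded in $L^2$ because $\bar c(s)<\infty$. So $xc'(0+)\le C+x\mu$ for all $x>0$, and $c'(0+)=\mu$.

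Let $0<t<t_1$ and $p_\pm=c'(t\pm)$. Take any sequence $\omega^{(n)}\in\Gamma$, and consider the measures
$$\nu_n=\E_{\omega^{(n)}}[W_n;\ \omega_n\in\Gamma,\ Y_n/n\in\cdot\,].$$
By Lemma \ref{twosided} at $t+x/n$, the integral $\int e^{xy}\nu_n(dy)$ is within a factor $C$ of $e^{n(c(t+x/n)-c(t))}$. The latter tends to $e^{xp_+}$ if $x\ge0$ and to $e^{xp_-}$ if $x\le0$. Thus $(\nu_n)$ is tight. Letting $x\to\pm\infty$, we see that every limit point is carried by $[p_-,p_+]$ and has mass at least $C^{-1}$ at each endpoint.

This holds for every choice of the $\omega^{(n)}$. By the Markov property at time $\lfloor\alpha n\rfloor$, $0<\alpha<1$, every neighborhood $V$ of $\alpha p_++(1-\alpha)p_-$ therefore satisfies $\liminf\nu_n(V)\ge C^{-2}$. As $\nu_n(\R)\le C$, this forces $p_-=p_+$.
\end{proof}

Write $\sigma=\sigma_1$, and $\mathcal Kf(\omega)=\E_\omega[W_\sigma f(\omega_\sigma)]$ for bounded measurable $f$ on $\Gamma$. By \eqref{exc}, $\E_\omega W_\sigma\le C$ and
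\begin{equation}\label{renz}
z_n(\omega)=\E_\omega[W_\sigma z_{n-\sigma}(\omega_\sigma);\sigma\le n]+O(e^{-3bn}),\qquad\omega\in\Gamma.
\end{equation}
By Fatou's lemma, $h_-=\liminf z_n$ and $h_+=\limsup z_n$ satisfy $\mathcal Kh_-\le h_-$ and $\mathcal Kh_+\ge h_+$. Since $h_-\ge C^{-1}h_+$, the decreasing limit $h=\lim_k\mathcal K^kh_-$ satisfies
\begin{equation}\label{h}
\mathcal Kh=h,\qquad C^{-1}\le h\le C\quad\text{on }\Gamma.
\end{equation}

\subsection{Coupling by insertion}\label{seccoupling}
The sequences $(X_{j+1})_{j\ge1}$ and $(\check X_j)_{j\ge1}$ come from two stationary pasts followed by the same future. Their approximations in \eqref{approx} agree for $j\ge L$. So the series defining $D$ converges absolutely, almost surely.

We now adjust the gap between two trajectories by inserting extra innovations. This plays the role of the $\eps$-coupling in Lindvall's proof of Blackwell's theorem \cite{Li}.

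Fix $r,r'\ge0$, and put $k=r+r'$ and $n_1=2L(k+1)$. Take two initial pasts with good laws and an arbitrary joint law. Independently, take blocks $\mathbf b_0,\ldots,\mathbf b_k$ of $2L$ innovations each, single innovations $\zeta_1,\ldots,\zeta_k$, and an infinite tail. Both futures consist of the blocks followed by the tail. In addition, $\zeta_i$ is inserted just before $\mathbf b_i$, in the first future if $i\le r$ and in the second if $i>r$. Each future is then an i.i.d. sequence.

\begin{lem}\label{insert}
There are independent variables $D_0^L,\ldots,D_k^L$, not involving the tail, with the following properties as $L\to\infty$, uniformly in the initial pasts.
\begin{enumerate}
\item With $\Sigma=D_0^L+\sum_{1\le i\le r}D_i^L-\sum_{i>r}D_i^L$,
$$\sup_{N\ge0}|Y_{n_1+r+N}-Y'_{n_1+r'+N}-\Sigma|\longrightarrow0\quad\text{in probability}.$$
\item For $i\ge1$, the law of $D_i^L$ depends only on $L$ and tends to that of $D$.
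\item $D_0^L$ does not depend on $r,r'$ and vanishes if the pasts are equal. There is a constant $x_1$ with $\P(|D_0^L|\le x_1)\ge1/2$ for large $L$.
\end{enumerate}
\end{lem}
\begin{proof}
Before the tail, replace every $X_j$ by $X_j^L$ in both trajectories. This part of each trajectory is covered by $3(k+1)$ stretches of length $L$, and each stretch starts from a good law. By \eqref{approx} and Lemma \ref{good}(1), the total error is at most $6(k+1)\Delta_L$, with probability tending to $1$. In the tail, the partial sums of the two trajectories differ by at most $2\Delta_L$, with probability tending to $1$, by \eqref{compare}.

The two values of $X^L$ at a shared innovation coincide, unless it is one of the first $L-1$ of its block. The remaining terms form $k+1$ groups, whose sums define the $D_i^L$. This proves (1). The variable $D_0^L$ involves only the pasts and the first half of $\mathbf b_0$. For $i\ge1$, $D_i^L$ involves only the second half of $\mathbf b_{i-1}$, $\zeta_i$ and the first half of $\mathbf b_i$. So these variables are independent.

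For $i\ge1$, $D_i^L$ is distributed as $X_1^L+\sum_{j=1}^{L-1}(X_{j+1}^L-\check X_j^L)$, which tends to $D$ in probability by \eqref{approx}. Finally, $D_0^L-(Y_{L-1}-Y'_{L-1})\to0$ in probability. The variables $Y_{L-1}-Y'_{L-1}$ are tight, by \eqref{compare} applied at a large fixed scale. This gives (3).
\end{proof}

From now on $t$ is fixed, and we treat two cases together:
\begin{itemize}
\item[(I)] $T_n=n$, $0<t\le t_1$, and the levels $u,v,x,y$ below are integers;
\item[(II)] $T_n=Y_n$, $\mu<0$, $t=w^d<t_1$ (so $W_n=e^{w^dY_n}$), and the levels are real.
\end{itemize}

\begin{lem}\label{couple}
In case {\rm(II)}, assume that the process is non-arithmetic. Given $x_0$, $L_0$ and $\eps'>0$, there are $p>0$ and $n_0,y_0$ with the following property. For all $\omega,\omega'\in\Gamma$ and $|y|\le x_0$, there are $1\le n,n'\le n_0$ and a coupling of $\P_\omega$ and $\P_{\omega'}$ under which, with probability at least $p$,
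$$\omega_n,\omega'_{n'}\in\Gamma,\qquad\omega_n\sim_{L_0}\omega'_{n'},\qquad|T_n-T'_{n'}-y|\le\eps',\qquad|Y_n|,|Y'_{n'}|\le y_0 .$$
\end{lem}
\begin{proof}
By Lemma \ref{good}(2), the last requirement can be added at the end, at the cost of halving $p$.

Consider case (II), and let $D_i$ be independent copies of $D$. The support of $D$ generates a dense subgroup of $\R$. So for every $z\in\R$ there are $r,r'$ with
$$\P\Bigl(\Bigl|\sum_{i=1}^rD_i-\sum_{i=r+1}^{r+r'}D_i-z\Bigr|<\eps'/4\Bigr)>0 .$$
Choose such a pair for each of the $J$ points of a finite $\eps'/4$-net of $[-x_0-x_1,x_0+x_1]$. Given $\omega,\omega',y$ and a large $L$, some point $z$ of the net satisfies $\P(|y-D_0^L-z|\le\eps'/4)\ge1/(2J)$. Use Lemma \ref{insert} with the pair attached to $z$. The event $A=\{|\Sigma-y|\le\eps'/2\}$ has probability at least $4p$, where $p>0$ does not depend on $\omega,\omega',y$ or on the large $L$. Fix $L$ so that the supremum in Lemma \ref{insert}(1) exceeds $\eps'/2$ with probability at most $p$, for each of the $J$ pairs.

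Put $n=n_1+r+N$ and $n'=n_1+r'+N$. The tail is independent of $A$ and of everything before it, so \eqref{drift} gives
$$\P(A,\ \omega_n\notin\Gamma)\le g^{-1}\E[e^{-aN}G(\omega_{n_1+r})+m';A]\le e^{-aN}+\P(A)/8 .$$
The same holds for $\omega'_{n'}$. Choose $N\ge L_0$ with $2e^{-aN}\le p$. The first three requirements then hold with probability at least $\frac34\P(A)-2p\ge p$.

In case (I), start the first future with $y^+$ extra innovations and the second with $y^-$, and continue both with $N$ common ones. The last paragraph applies with $A$ the sure event.
\end{proof}

\subsection{A renewal theorem}
Let $0=\tau_0<\tau_1<\cdots$ be the visits to $\Gamma$ of a trajectory started in $\Gamma$. Put $\eta_k=\omega_{\tau_k}$ and $U_k=T_{\tau_k}$. By \eqref{h}, there is a probability $\Q_\omega$ under which $(\eta_k,U_k)$ is a Markov additive chain with
$$\E^\Q_\omega f(\eta_1,U_1)=h(\omega)^{-1}\E_\omega[W_\sigma h(\omega_\sigma)f(\omega_\sigma,T_\sigma)].$$
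For $y\ge0$, let $k(y)=\min\{k:U_k>y\}$.

\begin{lem}\label{green}
We have $U_k\to\infty$ $\Q_\omega$-almost surely. There is $\delta>0$ such that, uniformly in $\omega\in\Gamma$, $x\ge0$ and $y$,
$$\Q_\omega(U_1>x)\le Ce^{-\delta x},\qquad\sum_k\Q_\omega(U_k\in[y,y+1])\le C,$$
and, for $y\ge0$, $\Q_\omega(U_{k(y)}>y+x)\le Ce^{-\delta x}$.
\end{lem}
\begin{proof}
In case (I), the first bound follows from \eqref{exc}. The divergence and the second bound are obvious.

In case (II), \eqref{exc} and $\mu<0$ give, for every good $\pi$,
\begin{equation}\label{t1}
\sum_n\E_\pi[e^{t_1Y_n};\sigma\ge n]\le C .
\end{equation}
This yields the first bound with $\delta=t_1-w^d$. By Lemma \ref{diff}, there is $t_0\in\,]0,w^d[$ with $c(t_0)<0$. By Lemma \ref{twosided},
$$\sum_k\Q_\omega(U_k\le y)\le Ce^{(w^d-t_0)y}\sum_n\E_\omega e^{t_0Y_n}\le Ce^{(w^d-t_0)y}.$$
Hence $U_k\to\infty$. The second bound follows from this estimate at level $1$ and the Markov property at the first visit to $[y,y+1]$.

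In both cases, $\Q_\omega(U_{k(y)}>y+x)\le C\sum_k\E^\Q_\omega[e^{-\delta(y+x-U_k)};U_k\le y]\le Ce^{-\delta x}$.
\end{proof}

Fix an integer $x_0$ such that $\Q_\omega(U_{k(y)}\le y+x_0)\ge1/2$ for all $\omega\in\Gamma$ and $y\ge0$. We decrease $\delta$ when needed.

\begin{prop}\label{renewal}
In case {\rm(II)}, assume that the process is non-arithmetic. Let $F(\omega,u)$ be bounded and measurable, defined for $\omega\in\Gamma$ and all levels $u$. Assume that, for $u,u'\ge0$:
\begin{enumerate}
\item $F(\omega,u)\ge C^{-1}$;
\item $|F(\omega,u)-\E_\omega[W_\sigma F(\omega_\sigma,u-T_\sigma)]|\le Ce^{-\delta u}$;
\item for each $\eps>0$ there are $L_0$ and $\eps'>0$ such that $|F(\omega,u)-F(\omega',u')|\le\eps$ whenever $\omega\sim_{L_0}\omega'$ and $|u-u'|\le\eps'$.
\end{enumerate}
Then $F(\omega,u)$ converges as $u\to\infty$, for every $\omega\in\Gamma$.
\end{prop}
\begin{proof}
Let $x\ge0$ and $v\ge x_0$. Let $r_-$ and $r_+$ be the infimum and supremum of $F(\omega,u+x)/F(\omega,u)$ over $\omega\in\Gamma$ and $u\ge v$. Put $\osc_x(v)=r_+-r_-$ and $\osc(v)=\sup_x\osc_x(v)$. The function $\osc$ is finite and nonincreasing. Since $F(\omega,v+jx)$ stays in $[C^{-1},C]$ as $j\to\infty$, we have $r_-\le1\le r_+$. By Cauchy's criterion, it suffices to prove that $\osc(v)\to0$.

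Consider
$$\Theta(\omega,u)=F(\omega,u+x)-r_-F(\omega,u),\qquad\Theta'(\omega,u)=r_+F(\omega,u)-F(\omega,u+x).$$
These functions are bounded and satisfy (2) and (3), uniformly in $x$ and $v$. They are nonnegative for $u\ge v$, and $\Theta+\Theta'=\osc_x(v)F$. Let $I$ and $I'$ be their infima on the window $\Gamma\times[2v-x_0,2v]$. Below, $o(1)$ refers to $v\to\infty$ and is uniform in $x$ and in the starting points.

\emph{Step 1: passing through the window.} Let $u\ge2v$. By (2), $(\Theta/h)(\eta_k,u-U_k)$ is a bounded $\Q_\omega$-martingale, up to errors of size $Ce^{-\delta(u-U_k)}$ as long as $u-U_k\ge0$. Stop it at $k(u-2v)$. By Lemma \ref{green}, the expected total error is at most $Ce^{-\delta v}$. The final level lies in the window with probability at least $1/2$, and below $v$ with probability at most $Ce^{-\delta v}$. Hence $\Theta(\omega,u)\ge C^{-1}I-o(1)$, and likewise $\Theta'(\omega,u)\ge C^{-1}I'-o(1)$. Dividing by $F$, we get
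\begin{equation}\label{step1}
\osc_x(2v)\le\osc_x(v)-C^{-1}(I+I')+o(1).
\end{equation}

\emph{Step 2: a lower bound on $I+I'$.} Fix $\eps>0$. Take $L_0,\eps'$ from (3) for $\Theta'$, and then $p,n_0,y_0$ from Lemma \ref{couple}. Let $(\omega,u)$ and $(\omega',u')$ be in the window, and let $A$ be the event of that lemma for $y=u-u'$.

We have $\Q_\omega(\max_{k\le n_0}U_k>v-x_0)=o(1)$. Iterating (2) therefore gives
$$\Theta(\omega,u)=\E_\omega[W_{\tau_k}\Theta^+(\eta_k,u-U_k)]+o(1),\qquad1\le k\le n_0 .$$
On $A$, the time $n$ is one of $\tau_1,\ldots,\tau_{n_0}$. Summing over $k$,
$$n_0\,\Theta(\omega,u)\ge\E[W_n\Theta^+(\omega_n,u-T_n);A]-o(1).$$
The same inequality holds for $\Theta'$ along the second trajectory. On $A$, both $W_n$ and $W'_{n'}$ are bounded below by a positive constant depending only on $\eps$. Also, for large $v$, (1) and (3) give on $A$
$$\Theta(\omega_n,u-T_n)+\Theta'(\omega'_{n'},u'-T'_{n'})\ge C^{-1}\osc_x(v)-\eps .$$
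Hence $I+I'\ge p_\eps(\osc_x(v)-C\eps)^+-o(1)$, where $p_\eps>0$ and $C$ does not depend on $\eps$.

Insert this in \eqref{step1} and take the supremum over $x$. For some $q_\eps\in\,]0,1[$,
$$\osc(2v)\le(1-q_\eps)\osc(v)+q_\eps C\eps+o(1).$$
So $\lim_v\osc(v)\le C\eps$ for every $\eps>0$.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{laplace}]
The regularity of $c$ is Lemma \ref{diff}. In case (I), let $F(\omega,n)=z_n(\omega)$ for $n\ge0$, and $F(\omega,n)=0$ for $n<0$. Hypotheses (1) and (2) of Proposition \ref{renewal} are Lemma \ref{twosided} and \eqref{renz}. If $\omega\sim_L\omega'$, then \eqref{compare}, \eqref{capN} and \eqref{capW} give
$$z_n(\omega)\le e^{2t\Delta_L}z_n(\omega')+Ce^{-bL},$$
which proves (3). So $z_n$ converges on $\Gamma$. By \eqref{exc}, $\E W_{\sigma_0}<\infty$ and
$$\E W_n=\E[W_{\sigma_0}z_{n-\sigma_0}(\omega_{\sigma_0});\sigma_0\le n]+O(e^{-3bn}).$$
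This converges by dominated convergence, and the limit is positive by Lemma \ref{twosided}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ruin}]
Write $w=w^d$, choose $t_1\in\,]w,t_*[$, and work in case (II). For $\omega\in\Gamma$, let $F(\omega,u)=e^{wu}\P_\omega(R_u)$. Thus $F(\omega,u)=e^{wu}$ for $u<0$.

\emph{Lundberg bounds.} By the Markov property,
$$\E_\omega[W_\sigma F(\omega_\sigma,u-Y_\sigma)]=e^{wu}\,\P_\omega\Bigl(\sup_{n\ge\sigma}Y_n>u\Bigr).$$
Let $f(\omega,u)$ be the difference between $F(\omega,u)$ and this quantity. By \eqref{t1},
$$0\le f(\omega,u)\le e^{wu}\,\P_\omega\Bigl(\max_{n<\sigma}Y_n>u\Bigr)\le Ce^{-\delta|u|}.$$
Iterating,
$$F(\omega,u)=h(\omega)\sum_{k<j}\E^\Q_\omega[(f/h)(\eta_k,u-U_k)]+e^{wu}\,\P_\omega\Bigl(\sup_{n\ge\tau_j}Y_n>u\Bigr).$$
The last term tends to $0$ as $j\to\infty$, because $\sum_n\E_\omega e^{t_0Y_n}<\infty$. Lemma \ref{green} then gives $F\le C$.

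Since $f\ge0$, the process $(F/h)(\eta_k,u-U_k)$ is a $\Q_\omega$-supermartingale. Stopping it at $k(u)$ gives $F(\omega,u)\ge C^{-1}e^{-wx_0}$ for $u\ge0$.

Under the stationary law, the same decomposition at time $\sigma_0$ reads
\begin{equation}\label{stat}
e^{wu}\P(R_u)=\E[W_{\sigma_0}F(\omega_{\sigma_0},u-Y_{\sigma_0})]+O(e^{-\delta u}),
\end{equation}
with a nonnegative error. As $\E W_{\sigma_0}<\infty$ and $\P(\sigma_0=0)\ge7/8$, this proves \eqref{lund}.

\emph{Convergence.} Let $A\in\sigma(\xi_1,\ldots,\xi_j)$. We have
$$e^{wu}\Id_{R_u}\le\sum_{i<\sigma_j}W_i+e^{wu}\Id\Bigl\{\sup_{n\ge\sigma_j}Y_n>u\Bigr\}.$$
Use $F\le C$ at time $\sigma_j$, then \eqref{key} for $i\ge j$ and Lemma \ref{good}(4) for $i<j$. This gives
$$e^{wu}\P_\omega(R_u\cap A)\le C\sum_{i\ge0}\E_\omega[W_i;A,\ \sigma_j\ge i]\le Ce^{bj}\P(A)^\gamma .$$
So $e^{wu}\P_\omega(R_u\cap A)\le C\capa(A)$ for every measurable set $A$ of futures. If $\omega\sim_L\omega'$, then \eqref{compare} and \eqref{capN} yield
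\begin{equation}\label{Fcont}
F(\omega,u)\le e^{2w\Delta_L}F(\omega',u-2\Delta_L)+Ce^{-bL},\qquad u\in\R.
\end{equation}

For $\lambda>0$, let $F_\lambda(\omega,u)=\lambda^{-1}\int_0^\lambda F(\omega,u+y)\,dy$. This function inherits hypotheses (1) and (2) of Proposition \ref{renewal} from $F$. It is Lipschitz in $u$, uniformly in $\omega$, so \eqref{Fcont} gives (3). Hence $F_\lambda(\omega,u)$ converges as $u\to\infty$.

Since $\P_\omega(R_u)$ is nonincreasing in $u$,
$$e^{-w\lambda}F_\lambda(\omega,u)\le F(\omega,u)\le e^{w\lambda}F_\lambda(\omega,u-\lambda).$$
Letting $u\to\infty$ and then $\lambda\to0$ shows that $F(\omega,u)$ converges. Now \eqref{CL} follows from \eqref{stat} by dominated convergence, and $0<C_*<\infty$ by \eqref{lund}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{loading}]
We may assume $\mu=0$, so that $c\ge0$. Fix an admissible $t$ and suppose that $c(t)=0$. Then $\E e^{tY_n}\le C$, so $\E|Y_n|=2\E Y_n^+\le C$. Apply Lemma \ref{insert} with $r'=0$ and equal stationary pasts. By Fatou's lemma, $\E|D_1+\cdots+D_r|\le2C$ for all $r$. This is impossible, since partial sums of nonconstant i.i.d. variables are not tight.

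So $p_0=c(t)/t$ is positive. For $0<p<p_0$, the function $x\mapsto c(x)-px$ is negative just to the right of $0$ and positive at $t$. It has a zero in $]0,t[$, and Theorem \ref{ruin} applies.

Subtracting $p$ from the losses replaces $D$ by $D-p$. Let $x\ne x'$ belong to the support of $D$. If $D-p\in\lambda\Z$ almost surely, then $(x-p)/(x'-x)$ is rational. This happens for countably many $p$ at most.
\end{proof}

\section{Counterexamples}\label{counter}
We end by showing that the hypotheses of Section \ref{lim} are sharp.

\begin{theo}\label{sharp}
In each case below, $d$ is nonnegative and nonincreasing, and the process has $\mu<0$ and $u_0=\infty$.
\begin{enumerate}
\item For every finite $\kappa>0$ there is a $(0,\kappa)$-continuous process with values in $\{-1,1\}$ such that $c(t)$ exists for no $t>3\kappa$, and $u^{-1}\log\P(R_u)$ has no limit.
\item If $\sum d_n/n=\infty$, there is a $(d,\infty)$-continuous process such that $c(t)$ exists for no $t>0$, and $u^{-1}\log\P(R_u)$ has no limit.
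\item If $\sum d_n=\infty$, there is a $(d,\infty)$-continuous process with $c(t)=t^2/2-t$, hence $w^d=2$, such that $e^{2u}\P(R_u)$ is unbounded.
\end{enumerate}
\end{theo}

\begin{rem}
By Property \ref{tstar}, $c(t)$ does exist in the first example for $t<\kappa/400$. So for losses bounded by $1$, this guaranteed range is optimal up to a universal factor.
\end{rem}

\subsection{A model driven by runs}
This example is of the same kind as the Markov chains of Bryc and Dembo \cite{BD}.

\begin{proof}[Proof of Theorem \ref{sharp}(1)]
Let $\xi_n\in\{0,1\}$ with $\P(\xi_n=1)=q=e^{-\kappa}$, and let $r_n$ be the number of consecutive ones ending at time $n$. Put $n_k=2^{k^2}$ for $k\ge1$. Let $\phi(i)=1$ if $2n_k<i\le3n_k$ for some $k$, and $\phi(i)=-1$ otherwise. Set $X_n=\phi(r_n)$. Then $\P(X_n\ne X_n^*)\le q^n$. Moreover $\sum_{i=0}^j\phi(i)\le-1$ for all $j$, so $\mu<0$ by the ergodic theorem.

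The event $\{r_0=2n_k,\ \xi_1=\cdots=\xi_{n_k}=1\}$ has probability $(1-q)q^{3n_k}$, and on it $Y_{n_k}=n_k$. Hence
$$\limsup_n\frac1n\log\E e^{tY_n}\ge t-3\kappa,\qquad\limsup_u\frac1u\log\P(R_u)\ge-3\kappa .$$

On the other hand, only the run containing time $1$ can make a positive contribution to $Y_n$. So $\sup_nY_n\le2n_k$, unless this run is longer than $2n_{k+1}$. That event has probability at most $2n_{k+1}q^{2n_{k+1}}$. Therefore $u^{-1}\log\P(R_u)\to-\infty$ along $u=2n_k$, and the upper limit of $n^{-1}\log\E e^{tY_n}$ along $n=kn_k$ is at most $0$.
\end{proof}

\subsection{Gaussian moving averages}
Let the $\xi_n$ be standard normal, and let $X_n=\sum_{j\ge0}\alpha_j\xi_{n-j}-1$. Assume that $|\alpha_j|\le e_j/j$ for $j\ge1$, where $e_j=\eps_jd_j$, $d_j>0$ and $\eps_j\downarrow0$. The variance of $X_n-X_n^*$ is at most $4e_n^2/n$. Hence
$$\P(|X_n-X_n^*|>d_n)\le2e^{-n/(8\eps_n^2)},$$
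and the process is $(d,\infty)$-continuous. With $A_j=\alpha_0+\cdots+\alpha_j$, the variance of $Y_n$ is
\begin{equation}\label{var}
V_n=\sum_{j=0}^{n-1}A_j^2+\sum_{j\ge0}(A_{n+j}-A_j)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}(2)]
Choose $\eps_j$ with $\sum e_j/j=\infty$. We can then choose the $\alpha_j$ so that $A_j$ stays in $[1,2]$ and visits both endpoints infinitely often.

Since $e_j\to0$, we have $A_n-A_j\to0$ when $j,n\to\infty$ with $j/n$ bounded away from $0$ and $\infty$. Also $|A_{n+j}-A_j|\le\min(1,ne_j/j)$ for $j\ge1$. Splitting both sums in \eqref{var} at $j=\delta n$ and letting $\delta\to0$ gives $V_n=n(A_n^2+o(1))$. So $n^{-1}\log\E e^{tY_n}=-t+t^2A_n^2/2+o(1)$ has no limit.

Next,
$$\P(Y_{\lfloor u\rfloor}>u)\le\P(R_u)\le\sum_{n\ge1}e^{-(u+n)^2/(2V_n)}.$$
For small $\delta$, the terms with $n/u\notin[\delta,1/\delta]$ add up to $O(e^{-3u})$. For the other terms, $V_n=n(A_{\lfloor u\rfloor}^2+o(1))$ and $(u+n)^2\ge4un$. Therefore $u^{-1}\log\P(R_u)=-2/A_{\lfloor u\rfloor}^2+o(1)$, which has no limit.
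\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(3)]
By Cauchy's condensation test, $\min(d_n,1/n)$ is not summable either, so we may assume $d_n\le1/n$. Choose $\eps_j$ with $\sum e_j=\infty$. Put $\alpha_j=-e_j/j$ for $j\ge1$, and $\alpha_0=1+\sum_je_j/j$. Then $A_j\downarrow1$ and $\sum_j(A_j-1)=\sum_je_j=\infty$, so $V_n-n\to\infty$ by \eqref{var}. The covariances are absolutely summable with sum $1$, so $V_{n+1}-V_n\to1$. In particular $c(t)=t^2/2-t$.

Let $7/4\le t<2$ and $k=|j-n|$. A Gaussian computation gives
$$\log\frac{\E e^{tY_n+Y_j-Y_n}}{\E e^{tY_n}}=n-j+\frac t2(V_j-V_n-V_k)+\frac{V_k}2\le-\frac k4+o(k),$$
uniformly in $n$ and $t$. So $\Xi_n=\sum_{j\ge0}e^{Y_j-Y_n}$ satisfies $\E[e^{tY_n}\Xi_n]\le C\,\E e^{tY_n}$.

Let $Y^*=\sup_nY_n$. Since $\sum_n1/\Xi_n=1$, the Cauchy--Schwarz inequality yields
$$\E e^{tY^*}\ge\sum_n\E\frac{e^{tY_n}}{\Xi_n}\ge C^{-1}\sum_n\E e^{tY_n}\ge C^{-1}\sum_ne^{-n(2-t)+t^2(V_n-n)/2}.$$
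As $V_n-n\to\infty$, it follows that $(2-t)\E e^{tY^*}\to\infty$ when $t\uparrow2$. A bound $\P(R_u)\le Ce^{-2u}$ would keep this quantity bounded.
\end{proof}

\end{document}
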